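# Sublinear Degree Bounds for Sparse Threshold Circuits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that every depth-$d$ circuit of majority gates with $w$ wires is sign-represented by a real polynomial of degree $O(w^{1-1/2^{d-1}}\log^2 w)$. To our knowledge, no bound of the form $w^{1-\Omega(1)}$ was known for any depth $d\ge 4$. It follows that threshold networks with linearly many wires, polynomially bounded weights and *any* constant depth can be learned under every distribution in time $2^{n^{1-\Omega(1)}}$. The running time remains $2^{o(n)}$ up to depth $(1-o(1))\log\log n$. The proof rests on a composition theorem for functions with shared inputs. It applies to a broader class of circuits, for which our exponent is optimal at every depth.

**Keywords:** polynomial threshold functions, threshold circuits, neural networks, learning, rational approximation

## 1. INTRODUCTION

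A real polynomial $p$ *sign-represents* $f:\{-1,1\}^n\to\{-1,1\}$ if $f(x)p(x)>0$ for all $x$. The least degree of such a polynomial is the *threshold degree* $\mathrm{thr}(f)$. A class of functions of threshold degree at most $D$ can be learned in time $n^{O(D)}$, whatever the distribution of the examples.

O'Donnell and Servedio [17] used this connection to learn linear-size AND/OR formulas of small depth in subexponential time. They also proved a nearly tight degree lower bound for the AND of two majorities, which is about the smallest nontrivial network of threshold gates. Together these results raise a natural question: does subexponential learnability extend from formulas to networks of threshold gates?

Two obstacles appear. A majority gate needs linear degree even to be approximated, so Chebyshev polynomials save nothing. Also, gates in a network share their inputs, so we cannot recurse on disjoint subformulas. We overcome both obstacles and answer the question affirmatively.

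### 1.1 Previous work

Formulas of size $s$ are now known to have threshold degree $O(\sqrt s)$ at any depth [14]. Bun, Kothari and Thaler [5] obtained sublinear degree for constant-depth AND/OR *circuits* with linearly many gates. For threshold gates there are three relevant lines of work.

- **Rational approximation.** Paturi and Saks [18] approximated threshold circuits with polynomially bounded weights by rational functions. They deduced that parity needs $\tilde\Omega(n^2)$ wires in depth 2 and $\tilde\Omega(n^{6/5})$ wires in depth 3. These results correspond to degree bounds of $\tilde O(w^{1/2})$ and $\tilde O(w^{5/6})$, and they are the closest predecessors of ours. At larger depths the method has given bounds only for circuits with far fewer than $n$ gates [22].

- **Random restrictions.** Impagliazzo, Paturi and Saks [11] showed that parity needs $n^{1+\Omega((1+\sqrt2)^{-d})}$ wires in depth $d$, for arbitrary weights. A recent preprint of Zhou and Li [23] lowers the base to 2. Restrictions also give satisfiability algorithms [7] and pseudorandom generators [10] for circuits with $n^{1+2^{-O(d)}}$ wires. Chen and Tell [6] explain why this range is a frontier of circuit complexity. These arguments do not give subexponential distribution-free learning. In that setting, restrictions have led only to savings over brute force [19, 8].

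- **One layer of halfspaces.** Distribution-free algorithms are known for functions of a few halfspaces, both with small weights [12] and with arbitrary weights [1]. Formulas whose leaves are halfspaces are treated in [24].

### 1.2 Our results

- We prove that a depth-$d$ threshold circuit with $w$ wires, whose gates have integer weight at most $W$, has threshold degree
$$O\big(w^{1-1/2^{d-1}}\log^2 W\big).$$
The hidden constant does not depend on $d$. At depth 3 this improves the exponent from $5/6$ to $3/4$. For $d\ge4$ it is, as far as we know, the first exponent below 1.

- We deduce that such circuits with $O(n)$ wires and polynomial weights can be learned in time $2^{\tilde O(n^{1-1/2^{d-1}})}$, in both the PAC and the online model. We know of no earlier $2^{o(n)}$-time algorithm for depth 4 or more.

- Our bound holds for any gates that are polynomial threshold functions of low degree and weight, with each gate charged only for the inputs it has to inspect. In this generality the exponent is optimal for every $d$. For ordinary majority circuits, the true exponent is $1-2^{-\Theta(d)}$. We do not determine the constant in the $\Theta$.

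- We prove superlinear wire lower bounds for the inner product function. They hold even if each half of the input may first be preprocessed arbitrarily.

### 1.3 Our techniques

We move down the circuit one layer at a time. Suppose the output is the sign of a polynomial $P$ in the gates of the current layer, where $P$ has degree $D$ and weight $2^D$. Ignore logarithmic factors for now.

The natural approach computes gates of fan-in below $K$ exactly, at a cost of $DK$ in degree. It replaces the other $w/K$ gates by the rational functions of Newman [16] and Beigel, Reingold and Spielman [3]. Splitting by size in this way goes back to [18, 17]. But $P$ has large coefficients, so every approximation needs error $2^{-D}$, and the common denominator has degree $Dw/K$. The total is at least $D\sqrt w$, which is useless after two steps.

We use far cruder approximations: a gate of fan-in $t$ gets error $2^{-t/K}$. We then expand $P$ in a Taylor series about the approximate values, and compute the *errors* exactly by polynomials. A product of errors is expensive only if the gates involved have large total fan-in, and in that case the product is small enough to discard. The degree becomes $w/K+DK$, which is $\sqrt{wD}$ for the best $K$.

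That products of errors can be much smaller than single errors is also exploited in Sherstov's robust polynomials [21]. A recursion of the shape $D\mapsto\sqrt{nD}$ appears in [5] for AND gates, where it comes from the low approximate degree of AND. The new ingredient here is the exact correction of a rational approximation, which requires no such property of the gates.

### 1.4 Organization

Section 2 fixes definitions. Section 3 proves the degree bound and derives the learning algorithm. Section 4 shows that the bound is tight, and Section 5 applies it to circuits with preprocessed inputs. Section 6 lists open problems.

## 2. PRELIMINARIES

Boolean functions take inputs and values in $\{-1,1\}$, and logarithms are to base 2. We identify a polynomial with its multilinear form on the cube. Its *weight* $\|p\|$ is the sum of the absolute values of its coefficients. We have $|p(x)|\le\|p\|$ and $\|pq\|\le\|p\|\,\|q\|$.

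Our induction must control degree and weight together.

**Definition 1.** *Let $D\ge1$ be real. A Boolean function $f$ has* cost at most $D$ *if some polynomial $p$ satisfies*
$$\deg p\le D,\qquad \|p\|\le 2^D,\qquad f(x)p(x)\ge1\ \text{ for all }x.$$

Such a function has $\mathrm{thr}(f)\le D$. We write $\mathrm{DT}(f)$ for the least depth of a decision tree computing $f$.

**Fact 2.** *If $\mathrm{DT}(f)\le t$, then $f$ equals a polynomial of degree at most $t$ and weight at most $2^t$.*

PROOF. The tree has at most $2^t$ leaves. The indicator of each leaf is a product of at most $t$ factors $(1\pm x_i)/2$, so it has weight at most 1. $\square$

A *threshold gate of weight $W$* computes $\mathrm{sgn}(a_0+\sum_i a_iy_i)$. Here the coefficients are integers, $|a_0|+\sum_i|a_i|\le W$, and the affine form never vanishes on the cube. For $W\ge2$ such a gate has cost at most $\log W$. Majority, AND and OR gates of fan-in $t$, with or without negated inputs, have weight at most $2t$.

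A *circuit* is an acyclic network of Boolean gates, each of which has a path to the output gate. Fan-out is unrestricted. Inputs have level 0, and the level of a gate is one more than the largest level feeding it. Wires may skip levels. The *depth* is the level of the output gate.

**Definition 3.** *The* query size *of a circuit is $\sum_g \mathrm{DT}(g)$, where each gate $g$ is viewed as a function of its own input wires.*

The query size is at most the number of wires.

## 3. UPPER BOUNDS FOR THRESHOLD CIRCUITS

Throughout, $\kappa$ is a positive integer and $w\ge1$. Our main theorem is the following.

**Theorem 4.** *Let $f$ be computed by a circuit of depth $d$ and query size at most $w$, in which every gate has cost at most $\kappa$. Then $f$ has cost at most*
$$484\,\kappa^2\,w^{1-1/2^{d-1}}.$$
*In particular, a depth-$d$ circuit of weight-$W$ threshold gates with $w$ wires has threshold degree $O(w^{1-1/2^{d-1}}\log^2W)$.*

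It follows from a composition theorem in which the inner functions may share variables in any way.

**Theorem 5.** *Let $f(x)=F(g_1(x),\dots,g_m(x))$, where $F$ has cost at most $D$ and each $g_i$ has cost at most $\kappa$. Put $t_i=\mathrm{DT}(g_i)$, and suppose that $\sum_{i:\,t_i\ge2}t_i\le w$. Then $f$ has cost at most*
$$10\kappa\sqrt{wD}+12D.$$

### 3.1 Proof of Theorem 5

We first record the rational approximation of [16, 3], with the weight bounds that we need.

**Lemma 6.** *Let $g$ have cost at most $\kappa$, and let $e\ge0$ be an integer. There are polynomials $Q,R$ of degree at most $2\kappa^2e$ and weight at most $2^{4\kappa^2e}$ such that, everywhere on the cube,*
$$Q\ge1,\qquad |R/Q|\le1,\qquad |g-R/Q|\le2^{-e}.$$

PROOF. For $e=0$ take $Q=1$ and $R=0$. Now let $e\ge1$, and let $q$ witness the cost of $g$, so that $1\le g(x)q(x)\le2^\kappa$. Define
$$\Phi(z)=\prod_{j=0}^{\kappa-1}(z+2^j)^2 .$$
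Let $1\le z\le2^\kappa$. Then $\Phi(z)\ge4$. Each ratio $|z-2^j|/(z+2^j)$ is at most 1, and it is at most $1/3$ for a $j$ with $2^j\le z\le2^{j+1}$. Hence $0\le\Phi(-z)\le\Phi(z)/9$.

Set
$$A=\Phi(q)^e,\qquad B=\Phi(-q)^e,\qquad Q=\frac{A+B}2,\qquad R=\frac{A-B}2 .$$
If $g(x)=1$, then $A\ge4$ and $0\le B\le9^{-e}A$. So $Q\ge1$ and
$$0\le1-\frac RQ=\frac{2B}{A+B}\le2\cdot9^{-e}\le2^{-e}.$$
The case $g(x)=-1$ is symmetric.

Finally, each of $A$ and $B$ is a product of $2\kappa e$ factors $\pm q+2^j$. Each factor has degree at most $\kappa$ and weight at most $2^{\kappa+1}\le2^{2\kappa}$. $\square$

We now choose the accuracy of each gate. Let
$$K=\big\lceil\kappa\sqrt{w/D}\,\big\rceil+1,\qquad e_i=\lfloor t_i/K\rfloor .$$
Since $K\ge2$, we have $e_i=0$ whenever $t_i\le1$. Therefore
$$\sum_{i=1}^m e_i\le w/K. \tag{1}$$
Let $Q_i,R_i$ be given by Lemma 6 for $g_i$ and $e_i$, and write $r_i=R_i/Q_i$.

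Call a set $T\subseteq[m]$ *light* if $\sum_{i\in T}e_i<2D+1$. Since $t_i<K(e_i+1)$, every light set with $|T|\le D$ satisfies
$$\sum_{i\in T}t_i\le K(3D+1)\le4KD. \tag{2}$$

Let $P(y)=\sum_{|S|\le D}P_S\prod_{i\in S}y_i$ witness the cost of $F$. Writing $g_i=r_i+(g_i-r_i)$ and multiplying out gives the identity
$$P(g_1,\dots,g_m)=\sum_{|S|\le D}P_S\sum_{T\subseteq S}\ \prod_{i\in T}(g_i-r_i)\prod_{i\in S\setminus T}r_i . \tag{3}$$
Let $H$ be the function obtained from the right side of (3) by keeping only the terms in which $T$ is light.

**Claim 7.** *$f(x)H(x)\ge1/2$ for every $x$.*

PROOF. We have $|r_i|\le1$ and $|g_i-r_i|\le2^{-e_i}$. So if $T$ is not light, the product indexed by $(S,T)$ in (3) has magnitude at most $2^{-(2D+1)}$. Each $S$ has at most $2^D$ subsets. It follows that
$$|P(g_1,\dots,g_m)-H|\le\|P\|\cdot2^D\cdot2^{-(2D+1)}\le\tfrac12 .$$
Since $f\cdot P(g_1,\dots,g_m)\ge1$, the claim follows. $\square$

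In any one term of $H$, each $r_i$ occurs at most once. A single copy of each denominator therefore clears all the terms together. Define $p=2H\prod_{i=1}^mQ_i$, that is,
$$p=2\sum_{|S|\le D}P_S\sum_{\substack{T\subseteq S\\ T\text{ light}}}\ \prod_{i\in T}(g_iQ_i-R_i)\prod_{i\in S\setminus T}R_i\prod_{i\notin S}Q_i . \tag{4}$$
Here each $g_i$ is written as an exact polynomial, using Fact 2. By Claim 7 and $Q_i\ge1$, we have $f(x)p(x)\ge1$ for all $x$.

**Claim 8.** *Both $\deg p$ and $\log\|p\|$ are at most $4\kappa^2w/K+6KD$.*

PROOF. Consider the product indexed by $(S,T)$ in (4). For $i\notin T$, its $i$th factor has degree at most $2\kappa^2e_i$ and weight at most $2^{4\kappa^2e_i}$. For $i\in T$, the degree bound grows by $t_i$, and the weight bound is multiplied by $2^{t_i}+1\le2^{t_i+1}$.

By (1) and (2), the product has degree at most $2\kappa^2w/K+4KD$. This proves the degree bound. Likewise its weight is at most $2^{4\kappa^2w/K+4KD+D}$. Summing over $T$ and $S$, and including the leading 2, multiplies this by at most $2\cdot2^D\cdot2^D$. Hence
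$$\log\|p\|\le4\kappa^2w/K+4KD+3D+1 .$$
The claim follows because $3D+1\le4D\le2KD$. $\square$

Since $\kappa\sqrt{w/D}\le K\le\kappa\sqrt{w/D}+2$, the bound in Claim 8 is at most $10\kappa\sqrt{wD}+12D$. This proves Theorem 5. $\square$

### 3.2 Proof of Theorem 4

Let $M=484\kappa^2w$ and $D_k=M^{1-1/2^k}\kappa^{1/2^k}$. This sequence is increasing, and
$$D_0=\kappa,\qquad D_{k+1}=22\kappa\sqrt{wD_k},\qquad D_{d-1}\le484\kappa^2w^{1-1/2^{d-1}} .$$
It suffices to show that $f$ has cost at most $D_{d-1}$.

Evaluating the gates in order of level shows that $\mathrm{DT}(f)\le w$. So $f$ has cost at most $w$ by Fact 2. We may therefore assume that $D_{d-1}<w$, and hence that $D_k<w$ for all $k\le d-1$.

For $0\le k\le d-1$, regard the inputs and all gates of level at most $d-1-k$ as independent Boolean variables. Let $F_k$ be the function of these variables computed by the remaining gates. Then $F_0$ is the output gate, which has cost at most $D_0$, and $F_{d-1}=f$.

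For $k\le d-2$, the function $F_{k+1}$ is obtained from $F_k$ by substituting for each variable of level $d-1-k$ the gate that computes it. Every other variable is passed through by an inner function with $t_i=1$. So Theorem 5 applies. If $F_k$ has cost at most $D_k$, then $F_{k+1}$ has cost at most
$$10\kappa\sqrt{wD_k}+12D_k\le22\kappa\sqrt{wD_k}=D_{k+1}.$$
The theorem follows by induction on $k$. $\square$

### 3.3 AND and OR gates with free wires

Wires into AND and OR gates need not be counted. The next theorem therefore also covers the linear-size AND/OR circuits of [5].

**Theorem 9.** *Let $f$ be computed by a depth-$d$ circuit with two kinds of gates: AND and OR gates of possibly negated inputs, and gates of cost at most $\kappa$. Let $s\ge2$ be the number of inputs, plus the number of gates, plus the query size of the gates of the second kind. Then $f$ has cost $O\big((\kappa+\log s)^2s^{1-1/2^{d-1}}\big)$.*

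PROOF. We use a result of Buhrman, Cleve, de Wolf and Zalka [4]. For $0<\epsilon<1/2$, a $\{0,1\}$-valued conjunction of literals on $s$ variables is approximated pointwise within $\epsilon$ by a polynomial of degree $\Delta=O(\sqrt{s\log(1/\epsilon)})$. This polynomial is bounded by 2 on the cube, so its coefficients are bounded by 2 and its weight is at most $2(s+1)^\Delta$.

Consider one substitution step, starting from cost $D\le s$. Let $I$ index the gates of the first kind in the layer. Follow the proof of Theorem 5 with $w=s$, but set $e_i=0$ for $i\in I$. In (3), leave the factor $u_S=\prod_{i\in S\cap I}g_i$ unexpanded, and let $T$ range over subsets of $S\setminus I$. Claim 7 holds as before.

Each $g_i$ with $i\in I$ has the form $\pm(1-2c)$ for a conjunction $c$. So $u_S$ is a linear combination of conjunctions, with coefficients of total magnitude at most $3^D$. Replace each conjunction by its approximation with $\epsilon=12^{-D}/4$. This changes $H$ by at most $2^D\cdot2^D\cdot3^D\epsilon=1/4$.

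Now multiply by $4\prod_iQ_i$. The approximation of $u_S$ adds $O(\sqrt{sD}\log s)$ to the bounds of Claim 8. The new cost is thus at most $C(\kappa+\log s)\sqrt{sD}$, for an absolute constant $C\ge1$.

Iterate as in Section 3.2, with $M=C^2(\kappa+\log s)^2s$ and $D_0=\kappa+\log s$. If the sequence ever reaches $s$, use instead that $f$ has at most $s$ variables and so has cost at most $s$. $\square$

### 3.4 Discussion

Some restriction on the weights is necessary. Sherstov [20] proved that the AND of two halfspaces, each on $n$ variables, can have threshold degree $\Omega(n)$. That is a depth-2 circuit with $2n+2$ wires. The restriction in Theorem 4 is mild, however. With $O(n)$ wires and constant depth $d$, the degree is $n^{1-\Omega(1)}$ even when the weights have $n^{1/2^{d+1}}$ bits.

The bound on $\|p\|$ has a consequence of its own. Suppose $f$ has cost at most $D$. Under any distribution,
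$$1\le\mathbf E[fp]\le2^D\max_{|S|\le D}\Big|\mathbf E\Big[f\prod_{i\in S}x_i\Big]\Big| .$$
So a linear-size majority circuit of constant depth has correlation at least $2^{-n^{1-\Omega(1)}}$ with some parity of $n^{1-\Omega(1)}$ variables, under *every* distribution.

### 3.5 Learning threshold networks in subexponential time

Functions of threshold degree at most $D$ are halfspaces over the monomials of degree at most $D$. They can therefore be learned in time $n^{O(D)}$ in the online mistake-bound model. They can be PAC learned under any distribution in time $n^{O(D)}\cdot\mathrm{poly}(1/\epsilon,\log(1/\delta))$; see [13, 12]. Theorem 4 now gives the following.

**Theorem 10.** *Depth-$d$ circuits on $n$ variables, with $w$ wires and threshold gates of weight $\mathrm{poly}(n)$, can be learned in both models in time*
$$2^{O(w^{1-1/2^{d-1}}\log^3n)}.$$
*For $w=O(n^{1+1/2^d})$ this is $2^{O(n^{1-1/2^d}\log^3n)}$, which is $2^{O(n/\log n)}$ whenever $d\le\log\log n-\log\log\log n-2$.*

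PROOF. Take $\kappa=O(\log n)$. The second bound holds because $(1+2^{-d})(1-2^{1-d})\le1-2^{-d}$. The condition on $d$ gives $n^{1/2^d}\ge\log^4n$. $\square$

The learner makes no membership queries and is not told the architecture of the network.

## 4. A MATCHING LOWER BOUND

Parity on $n$ variables has threshold degree $n$ [15], so small circuits for parity limit any improvement to Theorem 4. Let $\phi_1=\phi_2=1,\ \phi_3=2,\dots$ be the Fibonacci numbers.

**Theorem 11.** *Let $d,K\ge2$ be integers.*

1. *Parity on $n=K^{2^{d-1}-1}$ variables has a depth-$d$ circuit of query size $O(dnK\log n)$ whose gates have cost $O(\log n)$.*
2. *Parity on $n=K^{\phi_{d+1}-1}$ variables has a depth-$d$ circuit with at most $dnK$ wires, made of threshold gates whose input coefficients are $\pm1$.*

In part 1 we have $n=(nK)^{1-1/2^{d-1}}$. So for every fixed $d$, Theorem 4 is optimal up to logarithmic factors.

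In part 2 we have $n=(nK)^{1-1/\phi_{d+1}}$. So for ordinary threshold circuits of polynomial weight, the best possible exponent lies between $1-1/\phi_{d+1}$ and $1-1/2^{d-1}$.

Part 2 is the construction of Paturi and Saks [18], and part 1 adapts the block constructions of [2, 18]. We give one proof for both.

PROOF. Choose branching factors $b_1,\dots,b_{d-1}$. Put $B_j=b_1\cdots b_j$, with $b_0=B_0=B_{-1}=1$, and let $n=B_{d-1}$. A block of level 0 is a single variable. A block of level $j$ consists of $b_j$ blocks of level $j-1$.

For a block $U$ of level $j\ge1$, let $N_U$ be the number of its sub-blocks that have odd parity. We create $b_j$ gates for $U$, which test whether $N_U\ge k$ for $k=1,\dots,b_j$. Level $j$ then has $n/B_{j-1}$ gates. The output gate extracts the parity of the top block. The two parts differ in how a gate obtains the parity of a block from that block's gates.

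*Part 1.* Use binary search, which is a decision tree of depth at most $\lambda=\lceil\log(n+1)\rceil$. A gate of level $j$ is then an unweighted threshold of $b_j$ such trees. It has decision tree depth at most $b_j\lambda$, and by Fact 2 it has cost $O(\lambda)$.

Take $b_j=KB_{j-1}$. Each level then has query size at most $nK\lambda$. Moreover $KB_j=(KB_{j-1})^2$, so $nK=K^{2^{d-1}}$.

*Part 2.* Use the identity
$$N_U\bmod2=\sum_k(-1)^{k+1}\,\mathbf 1[N_U\ge k].$$
A gate of level $j$ is then a threshold gate with $b_jb_{j-1}$ inputs and coefficients $\pm1$. So level $j$ has $nb_j/B_{j-2}$ wires.

Take $b_j=KB_{j-2}$. Each level below the output then has $nK$ wires, and the output gate has at most $n$. Moreover $KB_j=(KB_{j-1})(KB_{j-2})$, so $nK=K^{\phi_{d+1}}$. $\square$

With $K=2$, part 2 computes parity with $O(n\log\log n)$ wires in depth $O(\log\log n)$. For nearly linear size, the range of depths in Theorem 10 is therefore within a constant factor of what any degree bound could give.

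## 5. A LOWER BOUND FOR CIRCUITS WITH PREPROCESSED INPUTS

Applied to parity, Theorem 4 gives
$$w\ge\big(n/(484\kappa^2)\big)^{1+1/(2^{d-1}-1)}\qquad(d\ge2).$$
This carries the algebraic method of [18] to every depth. Unlike a restriction argument, a degree bound survives arbitrary preprocessing of the input. Let $\mathrm{IP}_n(x,y)$ be the inner product modulo 2 of two $n$-bit strings.

**Theorem 12.** *Suppose that $\mathrm{IP}_n(x,y)=C(h_1(x,y),\dots,h_N(x,y))$. Here $C$ is a circuit of depth $d\ge2$ with $w$ wires and gates of cost at most $\kappa$, and each $h_j$ has a deterministic two-party protocol with at most $2^c$ leaves. Then*
$$w\ \ge\ \left(\frac{n}{968\,\kappa^2\,(c+\log(w+1))}\right)^{1+1/(2^{d-1}-1)}.$$

PROOF. We may assume $N\le w$. By Theorem 4, $C$ is sign-represented by a polynomial of degree at most $D=484\kappa^2w^{1-1/2^{d-1}}$. This polynomial has at most $(w+1)^D$ monomials.

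Each $h_j$, viewed as a matrix indexed by $(x,y)$, has rank at most $2^c$. Rank is submultiplicative under entrywise products. Substituting the $h_j$ into the polynomial thus gives a matrix of rank at most $((w+1)2^c)^D$ with the sign pattern of $\mathrm{IP}_n$.

By Forster's theorem [9], every matrix with this sign pattern has rank at least $2^{n/2}$. Hence $D\,(c+\log(w+1))\ge n/2$, which rearranges to the claim. $\square$

For example, each $h_j$ may be any function of $x$ alone, any function of $y$ alone, or a symmetric gate of unlimited fan-in. The wires into the $h_j$ are not counted. A depth-$d$ majority circuit above them still needs $\tilde\Omega(n^{1+1/(2^{d-1}-1)})$ wires.

## 6. CONJECTURES AND FUTURE WORK

- What is the exact exponent for ordinary majority circuits? Our bounds meet at depth 2 and leave the interval $[2/3,3/4]$ at depth 3. We conjecture that $3/4$ is correct. A candidate with $O(K^4)$ wires is the majority of $K$ disjoint copies of the following function: a symmetric function with $K$ sign changes, applied to $K^2$ disjoint majorities of $K$ variables each.

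- Can linear-size threshold circuits of constant depth with *arbitrary real* weights be learned in time $2^{n^{1-\Omega(1)}}$? By [20], threshold degree alone cannot show this. Combining Theorem 5 with the geometric method of [1] may help.

- Can Theorem 10 be extended to circuits with $n^{1+c^{-d}}$ wires for some $c$ below the golden ratio? Such circuits compute parity once $d$ is large, so this too would require a different algorithm.
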